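# The Exact Efficiency Bound for Conditional Evaluation with Many Cheap Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Judge scores and other cheap signals reduce the number of gold labels needed to evaluate a model. The usual formulas measure this saving by a population $R^2$. They presume that the relation between signals and labels can be learned consistently, which fails when signals are many and labels are few. We determine the exact efficiency bound without that presumption. For Gaussian signals in any dimension and any noise-stable family of label probabilities, estimating a weighted accuracy and predicting a fresh label have the same attainable risk functions. Every predictor yields an exactly unbiased estimator that is as accurate, and every estimator, biased or not, yields a predictor that is as accurate. Both conversions have constant one and cost $o(n)$ extra labels. The optimal gain is therefore governed by the best out-of-sample $R^2$ at the given label budget. We also prove a local asymptotic minimax theorem for general losses, which bounds the length of confidence intervals. Consequences include an explicit efficiency bound for logistic and probit models with dimension proportional to $n$, and an all-or-nothing threshold for exploiting one good judge among many.

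## 1 Introduction

A performance profile reports a model's accuracy within each difficulty level, subject or neighborhood of items. Each entry is a weighted mean $\theta=\mathbb E\{w(X)Y\}$. Here $Y$ is the gold label and $X$ collects everything cheap: metadata, judge scores, confidences and embeddings. The practical question is how accurately $n$ gold labels can determine $\theta$.

Zhang, Lyu, Kang and Zhou (2026) answer this question for linear control variates. Their estimator LACE improves on the labeled-only smoother by the factor $1/\{1-(1-\pi)R^2\}$, where $\pi$ is the labeled fraction and $R^2$ is a local population coefficient of determination. Semiparametric theory gives the same formula with a nonlinear $R^2$. Both results keep the signals fixed while $n$ grows, so the best way to use them is eventually known. In practice, signals accumulate because they are cheap, while labels stay scarce.

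When the regression cannot be learned, a natural guess is that the population $R^2$ should be replaced by the out-of-sample $R^2$ of the best predictor. Neither half of this guess is evident. Using each label both for training and for bias correction creates covariances that can be of leading order. In the other direction, an estimator of one number need not learn to predict at all, and without some assumption it can beat every predictor (Proposition 1).

**Running example: a large jury.** Suppose correctness follows a logistic model in $K$ standardized signals, each of which matters a little, and $n/K$ tends to a constant. The weights can be learned only in part. Our results give the smallest asymptotic variance of any estimator through a scalar optimization problem (Corollary 1).

This paper proves the guess for arbitrary noise-stable models, with no assumption of sparsity, convexity or parametric form. We establish:

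- an instance-by-instance equivalence between evaluation and prediction (Theorem 1);
- the resulting exact efficiency bound (Theorem 2);
- a Gaussian lower bound for all symmetric monotone losses (Theorem 3);
- the optimal finite-pool gain formula (Theorem 4).

## 2 Related Work

**Control variates and prediction-powered inference.** Augmented estimators go back to survey sampling and to Robins, Rotnitzky and Zhao (1994). Prediction-powered inference (Angelopoulos et al., 2023) applies them to machine predictions, and Lee and Kim (2026) study when it attains the classical efficiency bound. Mani et al. (2026) compute the finite-sample cost of fitting one coefficient. Our estimator has the leave-one-out form of Wu and Gagnon-Bartsch (2018). Spiess (2025) shows that unbiased treatment-effect estimators have such a form and relates their optimization to a prediction problem with interacting errors. We show that the interactions are negligible for averaged posterior means and that no estimator can profit from them.

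**Lower bounds.** Godambe and Joshi (1965) bound the variance of unbiased survey estimators under a prior with independent labels. Klaassen (1987) shows that efficient estimation requires a consistent estimate of the influence function. Robins and Ritov (1997) show that the classical bound is not uniformly attainable when the regression is unrestricted. The closest general result is that of Mou, Wainwright and Bartlett (2022), whose local minimax bounds include the error of the outcome model. They note that their constants are not sharp and call for a theory with exact first-order asymptotics. Constants are decisive here, because the whole benefit of cheap signals is a constant factor.

**Inconsistent nuisance estimation.** In the Gaussian linear model, the error of a regression-adjusted mean is tied exactly to the prediction risk (Brown, 1990; Wager et al., 2016). That identity rests on the independence of Gaussian sample means and residuals, which discrete labels lack. Jiang et al. (2022) and Celentano and Wainwright (2023) analyze particular estimators in proportional dimension, allowing unknown labeling probabilities. We take labeling to be uniformly random and optimize over all estimators.

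**Tools.** The proofs borrow five ideas:

- summability of posterior covariances (Montanari, 2008; Raghavendra and Tan, 2012);
- overlap concentration through a weak Gaussian side channel (Barbier, 2021);
- truncation of tensor singular values in Wiener chaos (De and Servedio, 2014);
- the bias argument of Hodges and Lehmann (1951);
- Le Cam's limit experiments (van der Vaart, 1998).

## 3 Leave-One-Out Evaluation

### 3.1 Setup and profile weights

An item is $O=(X,Y)$, with $X\sim\mu=\mathcal N(0,I_K)$ and $Y$ in a finite set $\mathcal Y$. The unknown *label law* is $p(x,y)=\mathbb P(Y=y\mid X=x)$. It is the density of $O$ with respect to $\lambda=\mu\otimes\text{counting measure}$. We observe i.i.d. items $O_1,\dots,O_n$. Knowing $\mu$ represents a large unlabeled pool, and Theorem 4 treats finite pools.

For a known measurable $g$ with $|g|\le1$, the target is
$$\theta(p)=\int g\,p\,d\lambda .$$
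Taking $g(x,y)=w(x)y$ gives, up to a known scale, a subgroup accuracy, a profile value at a fixed bandwidth, or a deployment-weighted score. Taking $Y$ to be the difference between two models' labels gives a paired gap. No smoothness of $g$ is required.

### 3.2 Two risks

An $n$-label *predictor* maps $O_1,\dots,O_n$ to a function $f:\mathbb R^K\to[-1,1]$. Its risk on a fresh item is
$$L(f,p)=\mathbb E_p\{g(O)-f(X)\}^2 .$$
An $n$-label *estimator* is any real statistic $T$. Its scaled local risk is
$$R_r(T,p)=\sup_{\|p'-p\|_\infty\le r}n\,\mathbb E_{p'}\{T-\theta(p')\}^2 ,$$
where $p'$ ranges over label laws. As in classical efficiency theory, the neighborhood excludes superefficiency. It asks the estimator to tolerate a slight miscalibration of the model. We call $T$ *unbiased* if $\mathbb E_pT=\theta(p)$ for every label law.

### 3.3 The estimator

Write $\mu f=\int f\,d\mu$. An $s$-label *leave-one-out estimator* is
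$$T=\frac1s\sum_{i=1}^s\{g(O_i)-f_i(X_i)+\mu f_i\},\tag{1}$$
where the predictor $f_i$ does not use $O_i$. Conditioning on the other items shows that $T$ is unbiased.

Our $f_i$ are posterior means averaged over training sizes. Given a prior on $p$, let $f_A(x)$ be the posterior mean of $\sum_yg(x,y)p(x,y)$ after observing the items indexed by $A$. For $s\ge n+2b$ and $[N]=\{1,\dots,N\}$, set
$$f_i=\frac1b\sum_{N\in\mathcal N}f_{[N]\setminus\{i\}},\qquad \mathcal N=\{n+b+1,\dots,n+2b\}.\tag{2}$$
The averaging protects against sample sizes at which one label changes the posterior abruptly.

## 4 Theory

All proofs are in the appendices. Let $p^{\le J}$ project each $p(\cdot,y)$ onto polynomials of degree at most $J$, and put $p^{>J}=p-p^{\le J}$.

**Assumption 1 (Noise stability).** For a fixed sequence $\tau(J)\downarrow0$, the label law belongs to
$$\mathcal P=\{p:\|p^{>J}\|_{L^2(\lambda)}\le\tau(J)\text{ for all }J\}.$$

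Write $\mathcal P_\eta=\{p\in\mathcal P:p\ge\eta\}$. Assumption 1 is the Gaussian form of uniform noise stability (Benjamini, Kalai and Schramm, 1999): slightly perturbing all signals changes the label probabilities only slightly. It holds in every dimension for all label laws with a given Lipschitz constant. It also holds for any fixed function of finitely many orthonormal linear indices, including halfspaces. It does not imply that $p$ can be learned.

Discrete tags and votes can be represented as a known transformation $S=\Phi(X)$, with $g$ and $p$ depending on $X$ through $S$. The results then transfer to $S$. Indeed, $X$ can be simulated given $S$, and replacing a perturbed law by its conditional mean given $S$ does not increase its distance from $p$.

**Theorem 1 (Evaluation and prediction have the same risk functions).** *Fix $\tau$, $\mathcal Y$ and $\varepsilon\in(0,1)$. There is $r_0>0$ such that, for each $r\in(0,r_0]$, the following hold for all sufficiently large $n$, uniformly in $K$ and $g$.*

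*(a) For every $n$-label predictor $f$ and every integer $s\in[(1+\varepsilon)n,3n]$, some $s$-label leave-one-out estimator $T$ satisfies*
$$R_r(T,p)\le L(f,p)+\varepsilon\quad\text{for all }p\in\mathcal P.$$

*(b) For every $n$-label estimator $T$, some $\lceil(1+\varepsilon)n\rceil$-label predictor $f$ satisfies*
$$L(f,p)\le R_r(T,p)+\varepsilon\quad\text{for all }p\in\mathcal P.$$

*(c) For each $\eta>0$ there is $B_0$ such that, for all sufficiently large $n$, statement (b) holds on $\mathcal P_\eta$ with $r=B_0/\sqrt n$. If $T$ is unbiased, it holds on $\mathcal P_\eta$ with $r=0$.*

Now let $\mathcal C_n\subset\mathcal P$ be arbitrary nonempty models, with $K$ and $g$ also depending on $n$. Let $L_n^\star(N)=\inf_f\sup_{p\in\mathcal C_n}L(f,p)$ be the minimax prediction risk with $N$ labels.

**Assumption 2 (No jump at the label budget).** There is $v$ such that $L_n^\star(N_n)\to v$ whenever $N_n/n\to1$.

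**Theorem 2 (Exact efficiency bound).** *Under Assumptions 1 and 2,*
$$\lim_{r\downarrow0}\ \limsup_{n\to\infty}\ \Big|\inf_T\sup_{p\in\mathcal C_n}R_r(T,p)-v\Big|=0 .$$
*If $\mathcal C_n\subset\mathcal P_\eta$ for a fixed $\eta>0$, $r_n\to0$ and $\sqrt n\,r_n\to\infty$, then*
$$\inf_T\sup_{p\in\mathcal C_n}R_{r_n}(T,p)\to v,\qquad \inf_{T\ \mathrm{unbiased}}\ \sup_{p\in\mathcal C_n}n\operatorname{Var}_p(T)\to v .$$
*Leave-one-out estimators attain all three limits.*

**Theorem 3 (Gaussian limit without consistency).** *Suppose Assumptions 1 and 2 hold with $v>0$ and $\mathcal C_n\subset\mathcal P_\eta$. Let $r_n\to0$ and $\sqrt n\,r_n\to\infty$.*

*(a) For every sequence of estimators and every nondecreasing $\mathcal W:[0,\infty)\to[0,\infty)$,*
$$\liminf_n\ \sup_{p\in\mathcal C_n}\ \sup_{\|p'-p\|_\infty\le r_n}\mathbb E_{p'}\mathcal W\big(\sqrt n\,|T_n-\theta(p')|\big)\ \ge\ \mathbb E\,\mathcal W\big(|\mathcal N(0,v)|\big).$$

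*(b) There are priors $\nu_n$ on $\mathcal C_n$ such that, when $p\sim\nu_n$, every unbiased sequence with $\sup_{p\in\mathcal C_n}R_{r_n}(T_n,p)\to v$ satisfies $\sqrt n\{T_n-\theta(p)\}\rightsquigarrow\mathcal N(0,v)$.*

In particular, an interval of half-length $c/\sqrt n$ with asymptotic coverage $1-\alpha$ uniformly on these neighborhoods must have $c\ge z_{1-\alpha/2}\sqrt v$.

For the next result, draw a pool of $M>n$ items, observe all their signals, and label the first $n$ in a random order. Let $\pi=n/M$ and let $\theta_{\rm pool}$ be the pool average of $g$. An estimator is *design-unbiased* if its mean over the random order equals $\theta_{\rm pool}$ for every pool.

**Theorem 4 (Optimal gain formula).** *Under Assumptions 1 and 2 with $\mathcal C_n\subset\mathcal P_\eta$,*
$$\inf_{T\ \text{design-unbiased}}\ \sup_{p\in\mathcal C_n}\frac{n}{1-\pi}\,\mathbb E_p(T-\theta_{\rm pool})^2\to v .$$
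*Suppose also that $v>0$ and $\operatorname{Var}_p(g)=\sigma^2$ on $\mathcal C_n$. Then the best worst-case variance gain of a design-unbiased estimator over the labeled mean is*
$$\operatorname{Gain}=\frac{1+o(1)}{1-(1-\pi)R^2_{\rm oos}},\qquad R^2_{\rm oos}=1-\frac v{\sigma^2}.$$

This has the form of the LACE formula, with the best out-of-sample $R^2$ in place of the population $R^2$.

**Proposition 1 (Stability cannot be dropped).** *There are families of label laws and unbiased $n$-label estimators $T$ such that, for large $n$, $R_r(T,p)\le Cr$ throughout the family for all $r\le1$, with $C$ absolute. Yet every $2n$-label predictor has worst-case risk at least $1/8$.*

**Why the constant is one.** Take binary labels and $g=y$, and let $q(x)$ be the posterior probability that $Y=1$. The Bayes prediction risk is $\mathbb E\,q(1-q)$. An information bound matches it if the label probabilities are perturbed in the direction $q(1-q)$. This direction depends on the data, so it is not a legitimate perturbation. The main step (Lemmas 5–7) constructs a function of the true law alone whose posterior mean is close to $q(1-q)$.

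## 5 Worked Examples

Both examples have $Y\in\{0,1\}$ and $g(x,y)=y$. Below, $G$ is standard normal.

### 5.1 Many weak signals

Let $F:\mathbb R\to(0,1)$ be continuous and strictly increasing, such as the logistic or probit link. Let $\mathcal C_n$ consist of the laws $p(x,1)=F(\beta^\top x/\sqrt K)$ with $\beta\in\{-1,1\}^K$, and let $n/K\to\gamma$. With $\mathsf H$ the binary entropy in nats, define
$$F_q(z)=\mathbb E\,F(\sqrt q\,z+\sqrt{1-q}\,G),$$
$$q(\gamma)=\arg\max_{q\in[0,1]}\ \inf_{t\ge0}\Big\{\mathbb E\log\cosh(t+\sqrt t\,G)-\frac{t(1+q)}2-\gamma\,\mathbb E\,\mathsf H(F_q(G))\Big\}.$$

**Corollary 1.** *For almost every $\gamma>0$, the efficiency bound of Theorem 2 is*
$$v=\mathbb E\big[F_{q(\gamma)}(G)\{1-F_{q(\gamma)}(G)\}\big].$$

Setting $q=0$ gives the variance of the labeled mean, and setting $q=1$ gives the classical semiparametric bound.

### 5.2 One good judge among many

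Fix a nonconstant $F:\mathbb R\to[\eta,1-\eta]$. Let $\mathcal C_n$ consist of the $K$ laws $p(x,1)=F(x_j)$. Let $I>0$ be the mutual information between $Y$ and the relevant signal.

**Corollary 2.** *Suppose $nI/\log K\to c\in(0,\infty)$. If $c<1$, then $v=\operatorname{Var}(Y)$, so the labeled mean is asymptotically optimal. If $c>1$, then $v=\mathbb E[F(G)\{1-F(G)\}]$, so the full oracle gain is attainable.*

The population $R^2$ is the same on both sides of this threshold.

In both examples a finite symmetry group acts transitively on $\mathcal C_n$. When $F$ is bounded away from $0$ and $1$, average the estimator of Theorem 2 over that group. Its law is then the same at every $p\in\mathcal C_n$, so by Theorem 3(b) it is asymptotically $\mathcal N(0,v)$ at each of them.

## 6 Conclusion

For noise-stable label laws, cheap signals are worth exactly as much for evaluation as they are for prediction at the same label budget. Every exact learning curve in this setting is therefore also an efficiency bound. Unbiasedness costs nothing to first order.

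**Limitations.** The signal law is known and Gaussian up to a transformation, and labeling is not adaptive. Weights are bounded, so shrinking bandwidths are not covered. The estimator (1)–(2) is explicit for a given prior, but the worst-case conversions use a minimax theorem and carry no computational guarantee. The required $n$ depends on $\tau$ and may be large. For general models, asymptotic normality is proved only under least favorable priors. We report no experiments.

## Appendix A: Technical Lemmas

Norms without a subscript are $L^2$, Euclidean or Frobenius norms. Constants $C$ depend only on $|\mathcal Y|$ and $\eta$, and $C_d$ may also depend on $d$. All $o(1)$ terms are uniform in $K$, $g$ and the prior.

**Gaussian facts** (Nourdin and Peccati, 2012, Chapter 2). The Ornstein–Uhlenbeck operator $U_t$ is Markov and multiplies the degree-$j$ Hermite component by $e^{-tj}$. It satisfies $\|U_t\phi\|_{1+e^{2t}}\le\|\phi\|_2$.

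A polynomial $\phi$ of degree at most $J$ satisfies $\|\phi\|_a\le(a-1)^{J/2}\|\phi\|_2$ for $a\ge2$. It can be written $\sum_{j\le J}I_j(\phi_j)$ for symmetric tensors $\phi_j$, with $\|\phi\|^2=\sum_j j!\|\phi_j\|^2$. Moreover,
$$I_j(\phi_j)I_l(\psi_l)=\sum_{r\le j\wedge l}r!\binom jr\binom lr I_{j+l-2r}(\phi_j\otimes_r\psi_l).\tag{3}$$
Here $\otimes_r$ contracts $r$ indices, and $I$ acts on a nonsymmetric tensor through its symmetrization.

**Bayesian notation.** A *Bayesian model* consists of a finite-valued variable $\omega$, label laws $p=p^\omega$, and side information $V$. Given $(\omega,V)$, the items are i.i.d. with density $p$. Let $\mathbb E_A$ condition on $V$ and $(O_i)_{i\in A}$, and let $\rho_A$ be the corresponding posterior. Put
$$q_A=\mathbb E_Ap,\qquad f_A(x)=\sum_yg(x,y)q_A(x,y),\qquad k_A(o,o')=\operatorname{Cov}_A\{p(o),p(o')\}.$$
The Bayes risk $\ell_N=\mathbb E\int(g-f_{[N]})^2p\,d\lambda$ is nonincreasing and at most $1$. Write $\ell_N^\circ$ for the same risk without $V$, and $\bar\ell=b^{-1}\sum_{N\in\mathcal N}\ell_{N-1}$. Then $\ell_{n+2b}\le\bar\ell\le\ell_{n+b}$.

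**Lemma 1 (Minimax).** *Let $\mathcal A$ be the set of measurable maps from a finite measure space to $[-1,1]^d$. Let $\{\Phi_j\}$ be any family of convex, $L^2$-continuous real functions on $\mathcal A$. If every finite convex combination of the $\Phi_j$ is nonpositive somewhere, then all $\Phi_j$ are nonpositive at a common point.*

*Proof.* The set $\mathcal A$ is weakly compact and each $\Phi_j$ is weakly lower semicontinuous. Sion's minimax theorem gives the claim for finite subfamilies. The finite intersection property gives it in general. ∎

In particular, $L_n^\star(N)$ is the supremum of $\ell_N^\circ$ over finite priors on $\mathcal C_n$.

**Lemma 2 (Side information).** *If $I(V;O_{N+1},\dots,O_{N+b}\mid O_1,\dots,O_N)\le\iota$, then $\ell^\circ_{N+b}\le\ell_N+2\iota/b$. This remains true if $V$ also depends on $O_1,\dots,O_N$.*

*Proof.* For $j\ge N$, the gap $\ell_j^\circ-\ell_j$ is the mean squared difference between the two posterior predictors. By Pinsker's inequality it is at most $2I(V;O_{j+1}\mid O_1,\dots,O_j)$. Sum over $N\le j<N+b$, and use the chain rule and monotonicity. ∎

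For a statistic $F$ of $n$ items and $s=n+b$, let $\widetilde F$ be its average over all ordered $n$-subsets of $O_1,\dots,O_s$. For a statistic $F$ of $s$ items, define
$$\operatorname{Inf}(F)=\sum_{i\le s}\mathbb E\operatorname{Var}\{F\mid\omega,(O_j)_{j\ne i}\}.$$

**Lemma 3 (Smoothing).** *Given $\omega$, $\widetilde F$ has the same mean as $F$ and no larger variance. Moreover, $\operatorname{Inf}(\widetilde F)\le(n/b)\,\mathbb E\operatorname{Var}(F\mid\omega)$.*

*Proof.* Symmetrizing $F$ reduces its variance, so assume it is symmetric. Averaging multiplies the variance of its order-$j$ Hoeffding component by $\binom nj/\binom sj\le(n/s)^j$. That component is counted $j$ times in $\operatorname{Inf}$, and $j(n/s)^j\le\sum_{l\ge1}(n/s)^l=n/b$. ∎

## Appendix B: The Leave-One-Out Terms Are Nearly Uncorrelated

Define
$$\xi_{i,N}=g(O_i)-\theta(p)-f_{[N]\setminus\{i\}}(X_i)+\mu f_{[N]\setminus\{i\}},\qquad \xi_i=\frac1b\sum_{N\in\mathcal N}\xi_{i,N}.$$
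Each $\xi_{i,N}$ has mean zero given $\omega$, $V$ and all items other than $O_i$.

**Lemma 4.** *Suppose $p^\omega\ge\eta/2$ and $\|(p^\omega)^{>J}\|\le t$ for all $\omega$. With $f_i$ as in (2),*
$$\mathbb E\xi_i^2\le\mathbb E\{g(O_i)-f_i(X_i)\}^2\le\bar\ell,\qquad|\mathbb E\xi_i\xi_j|\le\frac Cb\big(3^Jb^{-1/4}+t\big)\quad(i\ne j).$$

*Proof.* The first claim follows from centering and Jensen's inequality. The second takes four steps.

*Step 1: summability.* Let $\phi$ be a Hilbert-valued function of $\omega$ and let $j\notin A$. Bayes' rule gives
$$\mathbb E_{A\cup\{j\}}\phi-\mathbb E_A\phi=\operatorname{Cov}_A\{\phi,p(O_j)\}/q_A(O_j).\tag{4}$$
The conditional density of $O_j$ is $q_A\le1$. Hence this increment has conditional second moment at least $\int\|\operatorname{Cov}_A\{\phi,p(o')\}\|^2d\lambda(o')$.

Take $\phi=p$ and $\phi=p^{>J}$. Along any chain $A_0\subset A_1\subset\cdots$ that adds one index at a time, orthogonality of martingale increments gives
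$$\sum_l\mathbb E_{A_0}\|k_{A_l}\|^2\le1,\qquad\sum_l\mathbb E_{A_0}\|k^{>J}_{A_l}\|^2\le t^2.\tag{5}$$
Degree projections of $k$ act on its first argument.

*Step 2: fourth moments.* Write $k=k_A$. By Cauchy–Schwarz,
$$\|k(\cdot,o')\|^2\le\|k\|_{\rm op}\operatorname{Var}_Ap(o')\le\|k\|.$$
Hypercontractivity then gives $\|k^{\le J}\|_4^4\le9^J\int\|k(\cdot,o')\|^4d\lambda(o')\le9^J\|k\|^3$. Since $|k|\le1/4$, considering whether $|k^{\le J}|\ge|k|/2$ shows that $k^2\le4(k^{\le J})^2+|k^{>J}|$. Therefore
$$\|k\|_4^2\le4\cdot3^J\|k\|^{3/2}+\|k^{>J}\|.\tag{6}$$

*Step 3: cancellation.* Fix $i\neq j$ and $N\le N'$. Put $A=[N]\setminus\{i,j\}$ and $A'=[N']\setminus\{i,j\}$, and define
$$c_A(x,o')=\operatorname{Cov}_A\Big\{\sum_yg(x,y)p(x,y)-\theta(p),\ p(o')\Big\},\qquad\Delta_A(x,o')=\frac{c_A(x,o')}{q_A(o')}.$$
Then $c_A$ has mean zero in $x$, and $\|c_A\|_a\le C\|k_A\|_a$ for $a=2,4$. It also sums to zero over the label in $o'$, because label probabilities sum to one.

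By (4), $\xi_{i,N}$ equals a term not involving $O_j$ minus $\mathbf 1_{\{j\le N\}}\Delta_A(X_i,O_j)$. Both parts are centered in $O_i$. Decompose $\xi_{j,N'}$ in the same way. Three of the four products then have mean zero, leaving
$$\mathbb E\,\xi_{i,N}\xi_{j,N'}=\mathbf 1_{\{j\le N,\ i\le N'\}}\,\mathbb E\,\Delta_A(X_i,O_j)\Delta_{A'}(X_j,O_i).$$

Under $\mathbb E_{A'}$, the pair $(O_i,O_j)$ has density $q_{A'}(o)q_{A'}(o')+k_{A'}(o,o')$, where $o=(x,y)$ and $o'=(x',y')$. The product part contributes zero, because $q_{A'}(o)\Delta_{A'}(x',o)=c_{A'}(x',o)$ sums to zero over $y$. Hölder's inequality bounds the remaining part:
$$|\mathbb E\,\xi_{i,N}\xi_{j,N'}|\le C\,\mathbb E\big[\|k_A\|\,\|k_{A'}\|_4^2\big].$$

*Step 4: averaging.* As $N'$ increases, $A'$ runs through a chain with each set repeated at most three times. By (5), (6) and Hölder's inequality,
$$\frac1b\sum_{N'\in\mathcal N,\,N'\ge N}\mathbb E_A\|k_{A'}\|_4^2\le C\big(3^Jb^{-3/4}+tb^{-1/2}\big),\qquad\frac1b\sum_{N\in\mathcal N}\mathbb E\|k_A\|\le Cb^{-1/2}.$$
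The first bound is deterministic, so the two can be multiplied. The pairs with $N>N'$ are symmetric. ∎

## Appendix C: The Leave-One-Out Sum Is an Approximate Score

**Lemma 5 (Products).** *For every $\epsilon>0$ there is $d=d(\epsilon,\tau,|\mathcal Y|)$ with the following property. For every $K$ there are maps $\Gamma_1,\dots,\Gamma_d$ from $\mathcal P$ to the unit ball of a Euclidean space, and linear maps $\mathcal L^{yy'}_{aa'cc'}$ into $L^4(\mu)$ of norm at most $d$, such that for all $p,p'\in\mathcal P$ and $y,y'\in\mathcal Y$,*
$$\Big\|p(\cdot,y)p'(\cdot,y')-\sum_{a,a',c,c'}\langle\Gamma_a(p),\Gamma_{a'}(p')\rangle\,\mathcal L^{yy'}_{aa'cc'}\{\Gamma_c(p)\otimes\Gamma_{c'}(p')\}\Big\|\le\epsilon .$$

*Proof.* Write $\phi=p(\cdot,y)$ and $\psi=p'(\cdot,y')$. Put $\hat\psi=\psi^{\le J_1}$ and $\hat\phi=U_t\phi^{\le J_2}$. Then
$$\phi\psi-\hat\phi\hat\psi=\phi\,\psi^{>J_1}+(\phi-U_t\phi)\hat\psi+(U_t\phi^{>J_2})\hat\psi .$$
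The three terms are bounded as follows.

- The first has norm at most $\tau(J_1)$.
- Since $|\phi-U_t\phi|\le1$, the second has norm at most $3^{J_1/2}\|\phi-U_t\phi\|^{1/2}$. Here $\|\phi-U_t\phi\|\le\inf_J\{tJ+\tau(J)\}$, which tends to zero with $t$.
- The third has norm at most $\tau(J_2)(e_t-1)^{J_1/2}$, where $1/e_t=1/2-1/(1+e^{2t})$, by Hölder's inequality and hypercontractivity.

Choose $J_1$, then $t$, then $J_2$, so that the total is at most $\epsilon/2$.

Expand $\hat\phi\hat\psi$ by (3). The number of terms and their coefficients do not depend on $K$. Each contraction is a matrix product $PQ^\top$, where $P$ depends only on $(p,y)$, $Q$ depends only on $(p',y')$, and $\|P\|,\|Q\|\le1$.

Keep the $m$ largest singular values of each matrix. The discarded parts have operator norm at most $m^{-1/2}$, so $PQ^\top$ changes by at most $2m^{-1/2}$ in Frobenius norm. The truncated matrices are $\sum_{i\le m}\beta_i\gamma_i^\top$ and $\sum_{j\le m}\beta'_j\gamma_j'^\top$, with all vectors of norm at most one. Their product is
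$$\sum_{i,j\le m}\langle\gamma_i,\gamma'_j\rangle\,\beta_i\otimes\beta'_j .$$

Choose $m$ so that the total truncation error is at most $\epsilon/2$. Let the $\Gamma$'s list all these vectors, embedded in a common space. The maps $\mathcal L$ are multiples of the maps $I_{j+l-2r}$, or zero. They are bounded into $L^4$ by hypercontractivity. ∎

**Lemma 6 (Overlaps are determined by the truth).** *Let $\omega$ have a finite prior $\nu$ on $\mathcal P_\eta$, let $1\le b\le n$, and let $\Gamma_1,\dots,\Gamma_d$ be functions of $\omega$ in a Euclidean unit ball. There are side information $V$ with $I(\omega;V)\le d^2n^{4/5}$ and functions $\kappa_{aa',N}(\omega)\in[-1,1]$ such that*
$$D_N(\rho)=\sum_{a,a'}\iint\big\{\langle\Gamma_a(\omega),\Gamma_{a'}(\omega')\rangle-\kappa_{aa',N}(\omega)\big\}^2d\rho(\omega)\,d\rho(\omega')$$
*satisfies $b^{-1}\sum_{N\in\mathcal N}\mathbb ED_N(\rho_{[N-1]})\le C_dn^{-1/5}$.*

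*Proof.* List the vectors $(\Gamma_a+\Gamma_{a'})/2$ as $\Theta_1,\dots,\Theta_{d^2}$. Let $V_l(t)=t\Theta_l+W_l(t)$, with independent standard Brownian motions $W_l$. Set $V=(V_l(t_l))_l$ with $t_l\in[0,t_*]$ and $t_*=n^{4/5}$. The Gaussian channel bound gives $I(\omega;V)\le\sum_lt_l/2$. We prove the estimate on average over independent uniform times $t_l$. Some deterministic choice of times then satisfies it.

Fix $N$, $l$ and the other times, and vary $t=t_l$. Let $\hat\Theta_t$ and $\Sigma_t$ be the posterior mean and covariance of $\Theta_l$. The posterior has normalizing constant
$$\mathcal Z_t=\sum_{\omega}\nu(\omega)\prod_{i<N}p^\omega(O_i)\prod_{m}\exp\big\{\langle\Theta_m(\omega),V_m(t_m)\rangle-t_m\|\Theta_m(\omega)\|^2/2\big\}.$$
Let $\bar W_t=V_l(t)-\int_0^t\hat\Theta_{t'}dt'$ be the innovation Brownian motion. Itô's formula gives
$$d\hat\Theta_t=\Sigma_t\,d\bar W_t,\qquad d\log\mathcal Z_t=\langle\hat\Theta_t,d\bar W_t\rangle+\tfrac12\|\hat\Theta_t\|^2dt .$$

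By the first identity, $e(t)=\mathbb E\|\hat\Theta_t\|^2\in[0,1]$ has derivative $\mathbb E\|\Sigma_t\|^2$. So the average of $\mathbb E\|\Sigma_t\|_{\rm op}$ over $t$ is at most $t_*^{-1/2}$. By the second identity, for $h=n^{3/5}$,
$$\mathbb E\Big\{\frac2h\log\frac{\mathcal Z_{t+h}}{\mathcal Z_t}-\|\hat\Theta_t\|^2\Big\}^2\le\frac8h+8\{e(t+h)-e(t)\}.$$
The last difference has average at most $h/t_*$.

Now condition on the true $\omega$. Changing one item changes $\log\mathcal Z_t$ by at most $\log(1/\eta)$, and $\log\mathcal Z_t$ is $1$-Lipschitz in each $W_m(t_m)$. The Efron–Stein and Gaussian Poincaré inequalities give $\operatorname{Var}(\log\mathcal Z_t\mid\omega)\le C_dn$ for $t\le t_*+h$. Hence, on average over $t$,
$$\mathbb E\operatorname{Var}(\|\hat\Theta_t\|^2\mid\omega)\le C_d\big(n/h^2+1/h+h/t_*\big)\le C_dn^{-1/5}.$$

By polarization, the same bound holds for $\langle\hat\Gamma_a,\hat\Gamma_{a'}\rangle$, where hats denote posterior means. Let $\kappa_{aa',N}(\omega)$ be its conditional mean given $\omega$.

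Given the data, the true $\omega$ is a posterior draw. If $\omega'$ is an independent posterior draw, then
$$\langle\Gamma_a(\omega),\Gamma_{a'}(\omega')\rangle-\langle\hat\Gamma_a,\hat\Gamma_{a'}\rangle=\langle\Gamma_a(\omega)-\hat\Gamma_a,\Gamma_{a'}(\omega')\rangle+\langle\hat\Gamma_a,\Gamma_{a'}(\omega')-\hat\Gamma_{a'}\rangle .$$
Each term on the right has conditional second moment at most the operator norm of a posterior covariance. Those norms average at most $n^{-2/5}$, which completes the proof. ∎

**Lemma 7 (Approximate score).** *Fix $\eta,\delta,\epsilon\in(0,1)$, and put $b=\lfloor\delta n\rfloor$ and $s=n+b$. There is a constant $H$ such that every finite prior $\nu$ on $\mathcal P_\eta$ admits side information $V$ and functions $\alpha^\omega$ with*
$$I(\omega;V)\le Hn^{4/5},\qquad|\alpha^\omega|\le H,\qquad\sum_y\alpha^\omega(x,y)=0,$$
*and with the following property.*

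*Fix $B\ge1$. For $|u|\le B$ and a prior $\nu'\le B\nu$, let $\mathbb E_u$ refer to the Bayesian model with prior $\nu'$, the same channel $V$, and label laws $p^{\omega,u}=p^\omega+u\alpha^\omega/\sqrt n$. Compute $\bar\ell$ and $\Xi=n^{-1/2}\sum_{i\le s}\xi_i$ in that model, and put $a(\omega)=\int g\alpha^\omega d\lambda$. For all sufficiently large $n$, uniformly in $\nu$, $\nu'$ and $u$:*

*(i) $|\mathbb E_ua-\bar\ell|\le\epsilon$;*

*(ii) $\mathbb E_u(\Xi\mid\omega)=0$ and $\mathbb E_u\Xi^2\le(1+\delta)(\bar\ell+\epsilon)$;*

*(iii) $|\partial_u\mathbb E_uF-\mathbb E_u(F\,\Xi)|\le\epsilon\operatorname{Inf}(F)^{1/2}$ for every square-integrable $F(O_1,\dots,O_s)$.*

*Proof. Step 1: construction.* Apply Lemma 5 with a tolerance $\epsilon_1$ to be chosen, and then Lemma 6. Define
$$A_N^{yy'}(\omega)=\sum_{a,a',c,c'}\kappa_{aa',N}(\omega)\,\mathcal L^{yy'}_{aa'cc'}\{\Gamma_c(\omega)\otimes\Gamma_{c'}(\omega)\}.$$
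We claim that every distribution $\rho$ satisfies
$$\big\|\mathbb E_\rho p(\cdot,y)\,\mathbb E_\rho p(\cdot,y')-\mathbb E_\rho A_N^{yy'}\big\|\le\epsilon_1+C_dD_N(\rho)^{1/4}.\tag{7}$$

To see this, average Lemma 5 over independent $\omega,\omega'\sim\rho$. Replacing each inner product by $\kappa(\omega)$ costs at most $C_dD_N^{1/2}$.

It remains to replace $\Gamma_{c'}(\omega')$ by $\Gamma_{c'}(\omega)$. Put $\Gamma^0=\Gamma_{c'}-\mathbb E_\rho\Gamma_{c'}$. The difference between the averaged tensors has squared norm
$$\|\mathbb E_\rho(\kappa\,\Gamma_c\otimes\Gamma^0)\|^2=\mathbb E\big[\kappa(\omega)\kappa(\omega')\langle\Gamma_c(\omega),\Gamma_c(\omega')\rangle\langle\Gamma^0(\omega),\Gamma^0(\omega')\rangle\big]\le D_N(\rho)^{1/2}.$$
The inequality holds because $\langle\Gamma^0(\omega),\Gamma^0(\omega')\rangle$ is obtained from $\langle\Gamma_{c'}(\omega),\Gamma_{c'}(\omega')\rangle-\kappa_{c'c',N}(\omega)$ by centering in both variables, which is an orthogonal projection. Since $D_N\le4d^2$, this proves (7).

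We have $\|A_N^{yy'}(\omega)\|_4\le C_d$. Truncating at a large constant level therefore changes $A_N^{yy'}$ by at most $\epsilon_1$ in $L^2$. Truncate, symmetrize in $(y,y')$, and set
$$\alpha_N^\omega(x,y)=\sum_{y'}A_N^{yy'}(\omega)(x)\,\{g(x,y)-g(x,y')\},\qquad\alpha^\omega=\frac1b\sum_{N\in\mathcal N}\alpha_N^\omega .$$
These functions are bounded by a constant $H$, which we take to be at least $d^2$. By symmetry they sum to zero over $y$. For large $n$, $p^{\omega,u}$ is therefore a label law bounded below by $\eta/2$.

*Step 2: change of measure.* Write $\mathbb E$ and $\rho$ for the original model and its posterior given $V$ and $N-1$ items. The new model has likelihood ratio
$$\Lambda(\omega)=\frac{\nu'(\omega)}{\nu(\omega)}\prod_{i<N}\frac{p^{\omega,u}(O_i)}{p^\omega(O_i)}.$$
Given $\omega$, each factor of the product has mean one and lies within $BH/(\eta\sqrt n)$ of one. So $\mathbb E\Lambda^4$ is bounded uniformly in $n$.

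Put $\bar\Lambda=\int\Lambda\,d\rho$. The new data law has density $\bar\Lambda$, and the new posterior is $\rho'=\Lambda\rho/\bar\Lambda$. For any $\zeta>0$, splitting on the event $\bar\Lambda<\zeta$ and applying Cauchy–Schwarz gives
$$\mathbb E_uD_N(\rho')\le4d^2\zeta+\zeta^{-1}(\mathbb E\Lambda^4)^{1/2}\{4d^2\,\mathbb ED_N(\rho)\}^{1/2}.$$
By Lemma 6, the average of the left side over $N$ is $o(1)$.

In the new model, $q_A$ differs from the posterior mean of $p^\omega$ by at most $BH/\sqrt n$. Also
$$q_A(x,y)\{g(x,y)-f_A(x)\}=\sum_{y'}q_A(x,y)q_A(x,y')\{g(x,y)-g(x,y')\}.$$
Put $e_{A,N}=q_A(g-f_A)-\mathbb E_A\alpha_N$. Then (7) gives
$$\frac1b\sum_{N\in\mathcal N}\mathbb E_u\|e_{[N-1],N}\|^2\le C\epsilon_1^2+o(1).\tag{8}$$

*Step 3: the three claims.* With $A=[N-1]$ we have $\ell_{N-1}=\mathbb E_u\int g\,q_A(g-f_A)\,d\lambda$. So (8) gives (i) when $\epsilon_1$ is small.

Claim (ii) follows from Lemma 4 with $t=\tau(J)+o(1)$, by taking first $J$ and then $n$ large.

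For (iii), put $S_{i,N}=\alpha_N^\omega(O_i)/p^{\omega,u}(O_i)$. Differentiating the likelihood gives
$$\partial_u\mathbb E_uF=\frac1{b\sqrt n}\sum_{i\le s}\sum_{N\in\mathcal N}\mathbb E_u(FS_{i,N}).$$
Fix $i\le s$ and $N\in\mathcal N$, and let $A=[N]\setminus\{i\}$ and $\theta=\theta(p^{\omega,u})$. Bayes' rule gives $\mathbb E_{[N]}S_{i,N}=(\mathbb E_A\alpha_N)(O_i)/q_A(O_i)$. Since $\mu f_A=\mathbb E_A\theta$,
$$Q_{i,N}:=\mathbb E_{[N]}(\xi_{i,N}-S_{i,N})=\frac{e_{A,N}(O_i)}{q_A(O_i)}-(\mathbb E_{[N]}\theta-\mathbb E_A\theta).$$
By exchangeability, the last difference has the second moment of the $N$th increment of the martingale $\mathbb E_{[N]}\theta$. These second moments sum to at most one. With (8), we get $b^{-1}\sum_N\mathbb E_uQ_{i,N}^2\le C\epsilon_1^2+o(1)$.

The statistic $F$ uses only items in $[N]$, and $\mathbb E_AQ_{i,N}=0$. Hence
$$|\mathbb E_uF(\xi_{i,N}-S_{i,N})|\le(\mathbb E_u\operatorname{Var}_AF)^{1/2}(\mathbb E_uQ_{i,N}^2)^{1/2}.$$
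Since $q_A\le(2/\eta)p^{\omega,u}$, we have $\operatorname{Var}_AF\le(2/\eta)\operatorname{Var}\{F\mid\omega,(O_j)_{j\ne i}\}$. Summing over $i$ and averaging over $N$ bounds the error in (iii) by $\{C\epsilon_1+o(1)\}\operatorname{Inf}(F)^{1/2}$. Choose $\epsilon_1$ small enough. ∎

## Appendix D: Proof of Theorem 1

To *garble* a label is to replace it, with probability $\zeta$, by a uniform label. This turns $p$ into $(1-\zeta)p+\zeta/|\mathcal Y|$. Garbling the test label changes a prediction risk by at most $4\zeta$.

**Part (a).** The risk of (1) is convex and $L^2$-continuous in $(f_1,\dots,f_s)$. By Lemma 1, it suffices to consider a finite prior on pairs $\omega=(p,p')$ with $p\in\mathcal P$ and $\|p'-p\|_\infty\le r$. We must find $T$ whose average scaled risk under $p'$ is at most $\bar L+\varepsilon$, where $\bar L$ is the average of $L(f,p)$.

Let $b=\lfloor\varepsilon n/2\rfloor$, $\zeta<1/4$ and $r\le\zeta/|\mathcal Y|$. Garble the labels and form (2) in the garbled Bayesian model, without side information. Insert these predictors in (1) with the original labels.

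First we bound the Bayes risk of the garbled model. Couple its first $n$ labels with labels drawn from $p$, so that each pair differs with probability at most $2\zeta$. Let $V$ be the coupled labels. Running $f$ on them shows that $\ell_n\le\bar L+8\zeta$. By Fano's inequality, the entropy of $V$ given the first $n$ garbled items is at most $n\{\mathsf H(2\zeta)+2\zeta\log|\mathcal Y|\}$. For a small enough $\zeta=\zeta(\varepsilon,|\mathcal Y|)$, Lemma 2 gives
$$\ell^\circ_{n+b}+4\zeta\le\bar L+\varepsilon/2 .$$

Next apply Lemma 4 with $\eta=\zeta/|\mathcal Y|$ and $t=\tau(J)+|\mathcal Y|^{1/2}r$. Restoring the original label in the $i$th summand adds a centered function of the $i$th item and its garbling alone. This leaves the off-diagonal terms unchanged and raises the diagonal bound by at most $4\zeta$. Hence
$$s\,\mathbb E\{T-\theta(p')\}^2\le\bar L+\frac\varepsilon2+\frac{Cs}b\big\{3^Jb^{-1/4}+\tau(J)+r\big\}.$$
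Choose $J$ large, $r_0$ small and $n$ large. Finally, average each $f_i$ over the garbling. This keeps the form (1) and does not increase the risk.

**Part (c).** Let $\delta=\varepsilon/4$. Apply Lemma 7, with $\epsilon$ and $B$ chosen below, and set $B_0=BH$. Fix a finite prior $\nu'=\nu$ on $\mathcal P_\eta$, and let $\bar R$ be the average of $R_{B_0/\sqrt n}(T,p)$. By Lemma 1, it suffices to prove $\ell^\circ_{n+3b}\le\bar R+\varepsilon$. We may assume $\bar R\le1$.

Put $F=\sqrt n\,\widetilde T$ and $\bar a=\int a\,d\nu$. Lemma 3 gives $\operatorname{Inf}(F)\le n/b$. The scaled bias $\mathbb E_u\{F-\sqrt n\,\theta(p^{\omega,u})\}$ is bounded by one on $[0,B]$ and has derivative $\partial_u\mathbb E_uF-\bar a$. By the mean value theorem, some $u\in[0,B]$ satisfies $\partial_u\mathbb E_uF\ge\bar a-2/B$. At that $u$, Lemma 7 gives
$$\begin{aligned}\bar R&\ge\mathbb E_u\{F-\sqrt n\,\theta(p^{\omega,u})\}^2\ge2\,\mathbb E_u(F\,\Xi)-\mathbb E_u\Xi^2\\&\ge2\big\{\bar a-2/B-\epsilon\sqrt{n/b}\big\}-(1+\delta)(\bar a+2\epsilon).\end{aligned}$$
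Since $\bar a\le1+\epsilon$, the right side is at least $\bar a-\varepsilon/2$ when $\epsilon$ is small and $B$ is large.

Lemma 7(i) at $u=0$ and Lemma 2 give
$$\bar a\ge\ell_{n+2b}-\epsilon\ge\ell^\circ_{n+3b}-\epsilon-2Hn^{4/5}/b .$$
This proves the claim for $\epsilon<\varepsilon/4$ and large $n$. If $T$ is unbiased, then $\partial_u\mathbb E_uF=\bar a$. We can then take $u=0$, so only $R_0$ enters.

**Part (b).** Garble with $\zeta=\min(\varepsilon/8,r/2)$. The garbled law lies in $\mathcal P_{\zeta/|\mathcal Y|}$ and is within $r/2$ of $p$. Apply (c) with $\varepsilon/2$, and take $n$ large enough that $B_0/\sqrt n\le r/2$. Run the resulting predictor on garbled labels and average over the garbling. Its risk at $p$ is at most $R_r(T,p)+\varepsilon/2+4\zeta$. ∎

## Appendix E: Proofs of Theorems 2–4

### E.1 Proof of Theorem 2

By Assumption 2 and a diagonal argument,
$$\lim_{\varepsilon\downarrow0}\limsup_n\big|L_n^\star(\lfloor(1\pm2\varepsilon)n\rfloor)-v\big|=0 .$$
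For the upper bounds, apply Theorem 1(a) to a nearly minimax predictor with $\lfloor n/(1+\varepsilon)\rfloor$ labels, taking $s=n$. For the lower bounds, apply Theorem 1(b) or (c) to a nearly minimax estimator. Use the monotonicity of $R_r$ in $r$ and let $\varepsilon\downarrow0$. ∎

### E.2 Proof of Theorem 3

We use Lemma 7 with $\delta=1/j$, $\epsilon=1/j^2$ and a constant $B=B_j\ge j$ specified below. Let $j=j_n\to\infty$ so slowly that the lemma applies, $BH/\sqrt n\le r_n$ and $Hn^{4/5}/b\to0$.

*Step 1: the priors.* Take a finite prior on $\mathcal C_n$ with $\ell^\circ_{n+4b}\to v$. Revealing which interval of length $1/n$ contains $\theta(p)$ gives at most $\log(2n+1)$ nats. By Lemma 2, conditioning on a suitable interval yields a prior $\nu$ with $\ell^\circ_{n+3b}\ge v-o(1)$. On its support, $|\theta(p)-\theta_n|\le1/n$ for a constant $\theta_n$.

Apply Lemma 7 to $\nu$. As in Appendix D, $\bar a\ge v-o(1)$. Since $|a|\le H|\mathcal Y|$, the event $a\ge\bar a-\epsilon$ has probability at least $\epsilon/(2H|\mathcal Y|+1)$. So $a(\omega)$ lies in some interval of length $\epsilon$ above $\bar a-\epsilon$ with probability at least a constant $c_j>0$.

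Let $\nu_n$ be $\nu$ conditioned on this event, and take $B_j\ge1/c_j$. From now on use $\nu'=\nu_n$. At $u=0$, Lemma 7(i) gives $\int a\,d\nu_n\le L_n^\star(n)+\epsilon$. Thus, uniformly on the support of $\nu_n$ and for bounded $u$,
$$a(\omega)=v+o(1),\qquad\sqrt n\{\theta(p^{\omega,u})-\theta_n\}=uv+o(1),\qquad\mathbb E_u\Xi^2\le v+o(1).$$

*Step 2: an efficient estimator approximates the score.* Let $T_n^\star$ be unbiased with $\sup_{\mathcal C_n}R_{r_n}(T_n^\star,p)\to v$. Such a sequence exists by Theorem 2. Put $G_n=\sqrt n(\widetilde T_n^\star-\theta_n)$. Then
$$\mathbb E_u(G_n-uv)^2\le v+o(1),\qquad\operatorname{Inf}(G_n)=O(j),\qquad\partial_u\mathbb E_uG_n=v+o(1).$$
Lemma 7(iii) gives $\mathbb E_u(G_n\Xi)=v+o(1)$. Expanding the square,
$$\mathbb E_u(G_n-uv-\Xi)^2\to0\tag{9}$$
uniformly for bounded $u$.

*Step 3: the limit experiment.* For any estimator $T_n$, let $S_n=\sqrt n(T_n-\theta_n)$. Take $\phi$ continuous on $[-\infty,\infty]$ and $\chi$ smooth with compact support. Put $\psi_u(z)=\chi(z)e^{-uz+u^2v/2}$.

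The statistic $\widetilde{\phi(S_n)}\,\psi_u(G_n)$ is bounded. Its $\operatorname{Inf}$ is $O(j)$ by Lemma 3, because $\psi_u$ is bounded and Lipschitz. Since $G_n$ is symmetric in the $s$ items, the tilde can be dropped in expectations against functions of $G_n$. Lemma 7(iii) and (9) give
$$\frac d{du}\mathbb E_u\{\phi(S_n)\psi_u(G_n)\}=\mathbb E_u\big[\phi(S_n)\{\partial_u\psi_u(G_n)+(G_n-uv)\psi_u(G_n)\}\big]+o(1).$$
The expression in the inner braces is identically zero. Integrating in $u$,
$$\mathbb E_u\big\{\phi(S_n)\chi(G_n)e^{-uG_n+u^2v/2}\big\}-\mathbb E_0\{\phi(S_n)\chi(G_n)\}\to0 .$$

From any subsequence, extract a further one along which $(S_n,G_n)$ converges under $u=0$ to a law $\Pi$ on $[-\infty,\infty]\times\mathbb R$. Since $G_n$ is tight under every $u$, the limit under $u$ is $e^{uz-u^2v/2}\,d\Pi$, where $z$ is the second coordinate. All these limits have mass one, so $z\sim\mathcal N(0,v)$ under $\Pi$. Under $u$, it follows that $z\sim\mathcal N(uv,v)$, and the law of the first coordinate given $z$ does not depend on $u$.

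*Step 4: conclusions.* The limit of $S_n$ is thus a randomized estimator of the mean of $\mathcal N(uv,v)$. Every such estimator has worst-case risk at least $\mathbb E\,\mathcal W(|\mathcal N(0,v)|)$ (van der Vaart, 1998, Proposition 8.6). Infinite values only increase the risk. This proves (a) for bounded continuous $\mathcal W$, and approximation from below gives the general case.

For (b), $G_n$ is the conditional mean of $\sqrt n(T_n^\star-\theta_n)$ given the unordered sample of $s$ items. Under $u=0$, the second moment of the latter is at most $v+o(1)$, while $\mathbb E_0G_n^2\to v$ by Step 2. Their difference therefore tends to zero in $L^2$. By Step 3, $G_n\rightsquigarrow\mathcal N(0,v)$. ∎

### E.3 Proof of Theorem 4

Let $m=M-n$, and let $\bar g_L$ and $\bar g_U$ be the labeled and unlabeled averages of $g$. Write $T=\pi\bar g_L+(1-\pi)T'$, so that $T-\theta_{\rm pool}=(1-\pi)(T'-\bar g_U)$. Define
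$$T_0=\mathbb E(T'\mid O_1,\dots,O_n),\qquad h(x)=\sum_{j>n}\big\{\mathbb E(T'\mid O_1,\dots,O_n,X_j=x)-T_0\big\}.$$
Neither depends on $p$.

Given the labeled items, keep only the Hoeffding components of $T'-\bar g_U$ of orders zero and one, and apply Jensen's inequality over $j$. Since $n(1-\pi)/m=\pi$, this gives
$$\frac n{1-\pi}\mathbb E(T-\theta_{\rm pool})^2\ge(1-\pi)R_0(T_0,p)+\pi\,\mathbb E\{g(O)-\theta-h(X)\}^2.\tag{10}$$

*Lower bound.* If $T$ is design-unbiased, then $T_0$ is unbiased. Theorem 1(c) gives a predictor with risk at most $R_0(T_0,p)+\varepsilon$. The predictor $\bar g_L+h$, truncated to $[-1,1]$, has risk at most the last expectation in (10) plus $1/n$. Combine the two predictors with weights $1-\pi$ and $\pi$. By convexity, the supremum of (10) over $\mathcal C_n$ is at least $L_n^\star(\lceil(1+\varepsilon)n\rceil)-\varepsilon-1/n$.

*Upper bound.* Let $T'$ be (1) with $\mu f_i$ replaced by the average of $f_i$ over the unlabeled items. Given the pool and the other labeled items, item $i$ is exchangeable with the unlabeled ones. Hence $T$ is design-unbiased.

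For this $T$, equality holds in (10), and the last expectation is at most $n^{-1}\sum_i\mathbb E\{g(O_i)-f_i(X_i)\}^2$. The proof of Theorem 1(a) bounds the prior averages of both this quantity and $R_0(T_0,p)$ using the same $f_i$. Applying Lemma 1 to their weighted sum gives worst-case risk at most $v+o(1)$.

Finally, design-unbiasedness gives $\operatorname{Var}(T)=\sigma^2/M+\mathbb E(T-\theta_{\rm pool})^2$. The optimal value of $n\operatorname{Var}(T)$ is therefore $\pi\sigma^2+(1-\pi)v+o(1)$, which yields the gain formula. ∎

## Appendix F: Proofs of Proposition 1 and the Corollaries

**Proposition 1.** Take $\mathcal Y=\{-1,1\}$ and $g=y$. Split $\mathbb R$ into $2n$ cells of equal $\mu$-mass, grouped in $n$ pairs. For $\sigma\in\{-1,1\}^n$, let the label be $\sigma_k$ on the first cell of pair $k$ and $-\sigma_k$ on the second.

With $2n$ labels, the pair containing a fresh item is unseen with probability tending to $e^{-2}>1/8$. Averaging over uniform $\sigma$ proves the claim about predictors.

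Let $E_k$ be the event that both cells of pair $k$ are sampled among the $n$ items. Its probability $\varpi$ tends to $(1-e^{-1/2})^2$. With $\bar Y_{k,1}$ and $\bar Y_{k,2}$ the cell averages, set
$$T=\frac1{2n\varpi}\sum_k\mathbf 1_{E_k}(\bar Y_{k,1}+\bar Y_{k,2}).$$
This is unbiased for every label law.

Now take a law within $r$ of the family. Given the cell memberships, the summands are independent with variances at most $8r$. Their means are $\mathbf 1_{E_k}d_k$, for constants $|d_k|\le4r$. Moving one item changes $\sum_k\mathbf 1_{E_k}d_k$ by at most $8r$, so its variance is at most $32nr^2$ by the Efron–Stein inequality. Hence $n\operatorname{Var}(T)\le(2r+8r^2)/\varpi^2$. ∎

**Corollary 1.** The model consists of rotations of one function, so Assumption 1 holds. Sign changes act transitively on it. The Bayes predictor for uniform $\beta$ therefore has constant risk and is minimax.

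We use Theorem 2 and equation (9) of Barbier et al. (2019), specialized to this prior and output channel. They state that, for almost every $\gamma$, the maximizer $q(\gamma)$ is unique and the Bayes prediction risk with $N/K\to\gamma$ converges to the displayed value.

This limit is monotone in $\gamma$. It is therefore continuous, relative to that full-measure set, at all but countably many points. At a continuity point, monotonicity of the risk in $N$ gives Assumption 2. ∎

**Corollary 2.** Assumption 1 holds as before. Let $S_j$ be the log-likelihood ratio, based on $N$ items, of the $j$th law against the law in which $Y$ has the same marginal and is independent of $X$. For the true index, $S_j$ is a sum of bounded i.i.d. terms with mean $I$. For any other index, $e^{S_j}$ has mean one given the labels and the true coordinate.

Suppose $c>1$ and $N/n\to1$. The true index exceeds the threshold $\frac{1+c}2\log K$ with probability tending to one. By Markov's inequality and a union bound, the probability that another index does so is at most $K^{-(c-1)/2}$. The index is thus recovered, and the oracle prediction risk is attained.

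Suppose $c<1$. Take the uniform prior and $N=\lfloor c'n\rfloor$ with $1<c'<1/c$. By symmetry and Jensen's inequality, the Kullback–Leibler divergence of the mixture from the independent law is at most
$$\mathbb E\log(1+e^{S_1}/K)\le\log2+\mathbb E(S_1-\log K)_+=O(\sqrt n),$$
where the true index is $1$. By the chain rule and Pinsker's inequality, the same divergence is at least $2\sum_{l<N}\{\operatorname{Var}(Y)-\ell_l^\circ\}$.

The summands are nonnegative and nondecreasing, so they tend to zero whenever $l/n\to1$. The constant predictor $\mathbb EY$ has risk $\operatorname{Var}(Y)$. Hence Assumption 2 holds with $v=\operatorname{Var}(Y)$. ∎
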